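# Stealthy Attacks Determine the Security of Linear Control Systems up to a Dimension-Only Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The security of a control loop is commonly scored by the set of states that an attacker can reach without raising an alarm. We prove that this set, suitably measured, also governs attackers who accept being detected. The setting is a stabilizable discrete-time linear time-invariant plant with $d$ states and inputs in total, deterministic controllers, and perturbation sets and a safe set that are bounded, symmetric and convex.

Take any controller and any monitor without false alarms. Let $\sigma$ be the size of their stealthy reachable set under attacks on $2s$ sensors, measured in a *recovery norm* that accounts for unavoidable future excursions. By changing the controller only after the first alarm, the peak excursion under arbitrary attacks on any $s$ sensors can be kept within $30d^2\sigma$. Conversely, a controller with peak $J$ against such attacks admits a monitor with $\sigma\le 3J$.

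The post-alarm law is a static gain applied to any state estimate consistent with the data. The gain depends only on the plant dynamics and the safe set. Used on its own, this law is within $18d^2$ of the best nonlinear controller, for all sensors, noise bounds and attack families. The order $d^2$ in the bound $30d^2\sigma$ is optimal for static gains acting on arbitrary consistent estimates. For general controllers a factor of order $d$ is unavoidable, and we match it up to a logarithm when the recovery time of the plant is polynomial in $d$.

*Key words:* Networked control systems; security metrics; stealthy attacks; resilient control; separation principle.

## 1 Introduction

Much of the work on the security of Networked Control Systems (NCSs) concerns *stealthy* attacks, those that keep a monitor silent [9,12,13,15,17]. Murguia, Shames, Ruths and Nešić [13] turn this idea into a design method for Linear Time-Invariant (LTI) plants with peak-bounded perturbations. They score a controller and a monitor by the size of the stealthy reachable set, bound that set by an invariant ellipsoid, and shrink the ellipsoid by semidefinite programming. As the attacked sensors are unknown, they compute one design per sensor set and choose among these designs.

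An alarm, however, does not stop a plant. Some input must still be applied, using measurements of which an unknown part is false. A basic question is therefore left open: does a small stealthy reachable set imply that the plant can be kept safe against *every* attack?

In this manuscript, we show that it does, under two conditions. First, the stealthy set must be computed for unions of two possible attack sets. Second, its size must be measured against the states from which safety can still be maintained, and not against the safe set itself. Let $\sigma^*$ be the best value of this metric, and $J^*$ the least peak excursion achievable against arbitrary attacks. For stabilizable plants with bounded, symmetric, convex perturbation and safe sets, we prove
$$\tfrac13\,\sigma^*\le J^*\le 30\,d^2\sigma^*,\tag{1}$$
where $d$ is the number of states plus the number of inputs. The factor does not depend on the number of sensors, on the number attacked, or on the conditioning and time constants of the plant.

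The closest results are the following. Fawzi, Tabuada and Diggavi [6] show for noise-free plants that correcting $s$ attacked sensors requires observability after removing any $2s$, and they prove a qualitative separation of estimation and control. Nakahira and Mo [14] construct resilient *estimators* under bounded noise. Griffioen, Krogh and Sinopoli [7] study resilience against stealthy adversaries. None of these compares closed-loop performance with the optimum over all controllers.

Such a comparison is difficult even without attacks. Optimal minimax output feedback acts on a set-valued estimate [1,16]. Optimal linear peak-to-peak state feedback can be dynamic [4], and nonlinear feedback can do better still [18]. The $\mathcal H_\infty$ problem splits into a control problem and an estimation problem through a coupling condition [5]. We know of no earlier counterpart for peak bounds whose loss depends on the dimension alone.

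The *main contributions* are as follows.

1. Any design without false alarms can be completed, by a law acting only after the alarm, to withstand arbitrary attacks with peak at most $30d^2$ times its stealthy metric. Its attack-free behavior is unchanged (Theorem 2). Together with a converse (Theorem 1), this gives (1).
2. We prove a quantitative separation principle: one static gain, fed by any consistent estimate, is $18d^2$-optimal among all causal controllers (Theorem 3).
3. The factor in (1) must grow at least linearly in $d$, and quadratically for static gains acting on arbitrary consistent estimates. Without the recovery norm, no finite factor exists (Propositions 2 and 3).

For general controllers, our bounds agree up to a logarithm when the recovery time is polynomial in $d$. Without that restriction, the optimal exponent in (1) lies between 1 and 2, and we do not determine it.

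The proofs use classical ingredients: linear quadratic (LQ) theory [19], the Hankel argument of Boyd and Doyle [3], optimal design [10], and the indistinguishability arguments of set-membership and secure estimation [6,11]. The new step is to choose the LQ weight, by a fixed point, so that the resulting gain is robust in the recovery norm.

Section 2 constructs the gain. Section 3 describes the system, the monitors and the estimators. Analysis results are given in Section 4, synthesis and tightness results in Section 5, and conclusions in Section 6.

## 2 Preliminaries

In this section, we first bound the $\ell_1$ norm of an impulse response (Lemma 1). We then use this bound to construct the feedback gain (Proposition 1). The Euclidean norm is denoted by $|\cdot|$. The first lemma follows the argument of [3].

**Lemma 1.** *Let $g_0,g_1,\dots$ be real vectors with $g_t=GH^{t-1}h$ for $t\ge1$, where $H\in\mathbb R^{n\times n}$ is Schur. Then*
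$$\sum_{t\ge0}|g_t|\le 2\sqrt{n+1}\,\Big(\sum_{t\ge0}(t+1)|g_t|^2\Big)^{1/2}.$$

**Proof:** Consider the block Hankel matrix $\mathbf H=(g_{i+j})_{i,j\ge0}$. Every column but the first has the form $(GH^ix)_{i\ge0}$ with $x\in\mathbb R^n$, so $\operatorname{rank}\mathbf H\le n+1$. Its squared Frobenius norm is $\sum_t(t+1)|g_t|^2$, and its nuclear norm is at most $\sqrt{n+1}$ times its Frobenius norm.

The blocks in positions $(i,i)$ lie in distinct block rows and distinct columns. Hence $\sum_i|g_{2i}|=\sum_i\langle f_i,\mathbf He_i\rangle$ for suitable orthonormal systems $(e_i)$ and $(f_i)$, and such a sum is at most the nuclear norm. The positions $(i,i+1)$ give the same bound for $\sum_i|g_{2i+1}|$. ∎

Let $(A,B)$ be stabilizable, with $n\ge1$ states and $l\ge1$ inputs, and set $d=n+l$. Write $z=(x,u)\in\mathbb R^d$ and fix any norm $\|\cdot\|$ on $\mathbb R^d$. Its unit ball is the *safe set*. A *free trajectory* is a sequence $z_t=(x_t,u_t)$, $t\ge0$, with $x_{t+1}=Ax_t+Bu_t$.

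**Definition 1.** The *recovery norm* and the *recovery time* are
$$\|z\|_r:=\min\ \sup_{t\ge0}\|z_t\|,\qquad \tau:=\sup_{\|z\|_r\le1}\ \inf\ \sum_{t\ge0}\|z_t\|_r^2,$$
where the minimum and the infimum run over free trajectories with $z_0=z$.

Both are finite by stabilizability, and the minimum is attained by a diagonal compactness argument. Free trajectories form a vector space, so $\|\cdot\|_r$ is a norm. Clearly $\|z\|\le\|z\|_r$ and $\tau\ge1$. Tails of free trajectories are free, so a minimizing trajectory satisfies
$$\|z_t\|_r\le\|z_0\|_r\quad\text{for all }t.\tag{2}$$
The unit ball of $\|\cdot\|_r$ is the maximal controlled invariant subset of the safe set [2]. Define
$$\gamma:=\min\big\{4\sqrt2\,(n+1)d,\ \ 13\,d\ln(2d\tau)\big\}.\tag{3}$$

**Proposition 1.** *There is a matrix $K$, depending only on $(A,B,\|\cdot\|)$, such that $A+BK$ is Schur and the following holds. If $z_t$ is a free trajectory with $x_0=0$, and $h_t=(h_t^x,h_t^u)\in\mathbb R^d$ is any sequence with*
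$$u_t-Kx_t=h_t^u-Kh_t^x\quad\text{for all }t,$$
*then $\sup_t\|z_t\|_r\le\gamma\sup_t\|h_t\|_r$.*

**Proof:** *Step 1: LQ identities.* Let $W\in\mathbb R^{d\times d}$ be positive definite. By LQ theory [19], the least value of $\sum_tz_t^TWz_t$ over free trajectories with $x_0=x$ is $x^TXx$, with $X>0$. The optimal gain $K$ makes $A+BK$ Schur. For some $R>0$ and all $z=(x,u)$,
$$z^TWz+(Ax+Bu)^TX(Ax+Bu)=x^TXx+|Nz|^2,\qquad Nz:=R^{1/2}(u-Kx).\tag{4}$$
Define
$$\Theta_0=\begin{bmatrix}0\\R^{-1/2}\end{bmatrix},\qquad \Theta_t=\begin{bmatrix}I\\K\end{bmatrix}P_t,\qquad P_t=(A+BK)^{t-1}BR^{-1/2}\quad(t\ge1).$$
For $a\in\mathbb R^l$, the sequence $\Theta_ta$ is an exponentially decaying free trajectory with zero initial state. Moreover, $N\Theta_0=I$ and $N\Theta_t=0$ for $t\ge1$. By superposition, every free trajectory with $x_0=0$ satisfies
$$z_t=\sum_{j=0}^t\Theta_jNz_{t-j}.\tag{5}$$
Now let $z_t$ be any bounded free trajectory. Polarize (4), apply it to the pair $(\Theta_ta,z_t)$, and sum over $t$. The terms in $X$ telescope to zero, leaving
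$$Nz_0=\sum_{t\ge0}\Theta_t^TWz_t.\tag{6}$$

*Step 2: a trace bound.* Let $Y(W):=\sum_{t\ge0}(t+1)\Theta_t\Theta_t^T$. We claim that
$$\operatorname{tr}[WY(W)]\le d.\tag{7}$$
By (4), the sum $\sum_{t\ge j}\Theta_t^TW\Theta_t$ equals $I_l$ for $j=0$ and $P_j^TXP_j$ for $j\ge1$. Summing the traces over $j$ gives
$$\operatorname{tr}[WY(W)]=l+\operatorname{tr}\Big[X^{1/2}\sum_{j\ge1}P_jP_j^T\,X^{1/2}\Big].$$
For a finite sequence $(a_j)$, the state $x=\sum_jP_ja_j$ is reached from zero by a free trajectory on which $Nz_t$ runs through the $a_j$ in reverse order. So (4) gives $x^TXx\le\sum_j|a_j|^2$. Thus $X^{1/2}[P_1\ P_2\ \cdots]$ is a contraction, and the last trace is at most $n$. This proves (7).

*Step 3: choice of the weight.* Let $\Phi$ be the unit ball of the norm dual to $\|\cdot\|_r$, and let $\mathcal W=\operatorname{conv}\{\varphi\varphi^T:\varphi\in\Phi\}$. This set is compact and convex, and
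$$z^TWz\le\|z\|_r^2\quad\text{for all }W\in\mathcal W.\tag{8}$$
Let $W_0>0$ maximize $\log\det$ on $\mathcal W$. As in [10], first-order optimality gives $\varphi^TW_0^{-1}\varphi\le d$ on $\Phi$. Hence
$$\|z\|_r^2\le d\,z^TW_0z.\tag{9}$$

The value $x^TXx$ is concave in $W$, and therefore continuous on $W>0$. It follows that $X$, $R$, $K$ and $Y(W)$ are continuous in $W$. By Brouwer's theorem, the map
$$W'\mapsto\operatorname{proj}_{\mathcal W}\Big[W'+Y\big(\tfrac12(W_0+W')\big)\Big]$$
has a fixed point $W'\in\mathcal W$, where the projection is in the Frobenius norm (this is the device of [8]). Fix $W=\frac12(W_0+W')\in\mathcal W$, which is positive definite, and the corresponding $K$, $N$, $\Theta_t$ and $Y$.

The fixed-point equation says that $\operatorname{tr}[W''Y]\le\operatorname{tr}[W'Y]$ for every $W''\in\mathcal W$. Taking $W''=\varphi\varphi^T$ and using (7),
$$\varphi^TY\varphi\le\operatorname{tr}[W'Y]\le2\operatorname{tr}[WY]\le2d\quad\text{for all }\varphi\in\Phi.\tag{10}$$

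*Step 4: peak bounds.* Put
$$\alpha_1=\sup_{|a|=1}\sum_t|W^{1/2}\Theta_ta|,\qquad \alpha_2=\sup_{\varphi\in\Phi}\sum_t|\Theta_t^T\varphi|.$$
For $h\in\mathbb R^d$, apply (6) to a minimizing free trajectory starting at $h$. By (2) and (8), $|Nh|\le\alpha_1\|h\|_r$. In the situation of the proposition, $Nz_t=Nh_t$. So (5) gives, for every $\varphi\in\Phi$,
$$\varphi^Tz_t\le\alpha_1\alpha_2\sup_j\|h_j\|_r.$$
Lemma 1 and (7) give $\alpha_1\le2\sqrt{(n+1)d}$. Lemma 1 and (10) give $\alpha_2\le2\sqrt{2(n+1)d}$. This yields the first term in (3). The bound $\alpha_1\alpha_2\le13d\ln(2d\tau)$ is proved in Appendix A.1. ∎

**Remark 1.** If the unit ball of $\|\cdot\|_r$ is an ellipsoid $z^TWz\le1$, no fixed point is needed. Then $\varphi\varphi^T\le W$ on $\Phi$, so (10) follows from (7), and $K$ is the ordinary LQ gain for $W$.

**Corollary 1.** *Let $x_{k+1}=Ax_k+Bu_k+v_k$ and $u_k=K(x_k+e_k)$ for $k\ge k_0$. Let $z_k^*=(x_k^*,u_k^*)$ be any sequence with $x^*_{k+1}=Ax_k^*+Bu_k^*+v_k$ and $x^*_{k_0}=x_{k_0}$. Then, with suprema over $k\ge k_0$,*
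$$\sup\|z_k\|_r\le(1+\gamma)\sup\|z_k^*\|_r+\gamma\sup\|(e_k,0)\|_r.$$

**Proof:** The difference $z_k-z_k^*$ is a free trajectory with zero initial state. It satisfies the hypothesis of Proposition 1 with $h_k=-z_k^*-(e_k,0)$. ∎

## 3 System & Monitor Description

In this section, we introduce the plant, the attacks, and the classes of controllers, monitors and estimators.

### 3.1 System Dynamics

For $k\in\mathbb N=\{0,1,\dots\}$, consider
$$x_{k+1}=Ax_k+Bu_k+v_k,\qquad y_k=Cx_k+\eta_k+\delta_k,\tag{11}$$
where $y_k\in\mathbb R^m$ is the received measurement and $\delta_k$ is the attack.

**Assumption 1.** The pair $(A,B)$ is stabilizable. The *perturbation* $\omega=(x_0,v,\eta)$ is arbitrary subject to $x_0\in\mathcal X$, $v_k\in\mathcal V$ and $\eta_k\in\mathcal N$. These three sets are nonempty, compact, convex and symmetric about the origin. They may have empty interior.

Assumption 1 is in force from now on. It covers the ellipsoidal perturbation bounds of [13].

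An *attack pattern* is a set $\Gamma\subseteq\{1,\dots,m\}\times\mathbb N$ of sensor–time pairs. An attack on $\Gamma$ is any sequence $\delta$, of any magnitude, that vanishes outside $\Gamma$. The defender knows only that $\Gamma$ belongs to a given nonempty family $\mathcal F$. Put
$$\mathcal F_2:=\{\Gamma\cup\Gamma':\Gamma,\Gamma'\in\mathcal F\}\supseteq\mathcal F.$$
In the main example, $\mathcal F$ consists of all fixed sets of at most $s$ sensors, and $\mathcal F_2$ of all fixed sets of at most $2s$ sensors. Protected sensors, moving attacks and intermittent attacks are covered as well.

### 3.2 Controllers and Monitors

A *controller* $\kappa$ is any sequence of maps $u_k=\kappa_k(y_0,\dots,y_k)$. A *monitor* decides from $y_0,\dots,y_k$ whether to raise an alarm at time $k$. Both are deterministic, and both may be nonlinear, time-varying and of unlimited memory. A *design* $\mathcal D$ is a controller together with a monitor that never raises an alarm when $\delta=0$. Every controller forms a design with the following monitor.

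> **Consistency Monitor:** Raise an alarm at time $k$ if no perturbation reproduces $y_0,\dots,y_k$ in (11) with $\delta=0$ and the inputs actually applied.

### 3.3 Consistent Estimators

An *explanation* at time $k$ is a perturbation, together with an attack on some $\Gamma\in\mathcal F$, that reproduces $y_0,\dots,y_k$ under the applied inputs. An estimator is *consistent* if its output $\hat x_k$ is always the state at time $k$ of some explanation. The true run is an explanation, so consistent estimators exist. The explanation used may change arbitrarily from one step to the next.

## 4 Analysis Tools: Attacker's Reachable Sets

In this section, we define the two security metrics and show that resilience to all attacks forces a small stealthy reachable set.

For a controller $\kappa$, let $J(\kappa)$ be the supremum of $\|z_k\|$ over all times, all perturbations, and all attacks on patterns in $\mathcal F$. Thus $J(\kappa)\le1$ means that the safe set is never left. Let $J_0(\kappa)\le J(\kappa)$ be the same supremum with $\delta=0$. Their infima over all controllers are $J^*$ and $J_0^*$.

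For a design $\mathcal D$, the *stealthy reachable set* is
$$\mathcal R_\Gamma(\mathcal D):=\{z_k:\ k\in\mathbb N,\ \omega\text{ a perturbation},\ \delta\text{ an attack on }\Gamma,\ \text{no alarm at times }0,\dots,k\}.$$
We require silence only up to the current time, whereas [13] requires it forever. The ellipsoidal bounds of [13] use only the weaker requirement. The *stealthy metric* is
$$\sigma(\mathcal D):=\sup\{\|z\|_r:\ z\in\mathcal R_\Gamma(\mathcal D),\ \Gamma\in\mathcal F_2\},$$
and $\sigma^*$ is its infimum over all designs. All these quantities may be infinite.

### 4.1 Hidden States

For a perturbation $\omega$, define the uncontrolled response
$$p_0=x_0,\qquad p_{k+1}=Ap_k+v_k,\qquad o_k=Cp_k+\eta_k.$$
Then $x_k=p_k+\xi_k$ and $y_k=C\xi_k+o_k+\delta_k$, where $\xi_0=0$ and $\xi_{k+1}=A\xi_k+Bu_k$. By induction, two runs of one controller with the same $o+\delta$ up to time $k$ have the same $y$, $u$ and $\xi$ up to time $k$.

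Call $p_k$ *hidden* if $o_0,\dots,o_k$ vanish outside some $\Gamma\in\mathcal F_2$. Let
$$\rho:=\sup\{\|(p_k,0)\|_r:\ p_k\text{ hidden}\}.$$
This number involves neither a controller nor a monitor.

**Lemma 2.**

*(a) Under attacks on patterns in $\mathcal F$, every consistent estimator satisfies $\|(\hat x_k-x_k,0)\|_r\le2\rho$.*

*(b) Under such attacks, every run of $\kappa$ satisfies $\|z_k\|_r\le J(\kappa)$. Every attack-free run satisfies $\|z_k\|_r\le J_0(\kappa)$.*

*(c) For every design $\mathcal D$ and every controller $\kappa$, we have $\rho\le\sigma(\mathcal D)$ and $\rho\le J(\kappa)$.*

**Proof:** (a) Let $(\omega,\delta)$ be the true run and $(\omega',\delta')$ the explanation. By symmetry and convexity, $(\omega'-\omega)/2$ is a perturbation. Its uncontrolled state at time $k$ is $(\hat x_k-x_k)/2$, and its output up to time $k$ is $(\delta-\delta')/2$. That state is therefore hidden.

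(b) Replace $v_j$ by zero for $j\ge k$. This does not change $z_k$. From time $k$ on, the new run is a free trajectory bounded by $J(\kappa)$, or by $J_0(\kappa)$ if $\delta=0$.

(c) Let $p_k$ be hidden, with perturbation $\omega$ and output $o$. The runs $(\omega,\delta=-o)$ and $(-\omega,\delta=o)$ produce, up to time $k$, the data of the unperturbed attack-free run. So they raise no alarm, and both points $(\xi_k\pm p_k,u_k)$ lie in a stealthy reachable set. Half their difference is $(p_k,0)$, so $\|(p_k,0)\|_r\le\sigma(\mathcal D)$.

Next, write $o=o^1+o^2$ up to time $k$, where $o^1$ and $o^2$ each vanish outside a pattern in $\mathcal F$. The runs $(\omega,\delta=-2o^1)$ and $(-\omega,\delta=2o^2)$ both produce the data $C\xi+o^2-o^1$. By (b), both points $(\xi_k\pm p_k,u_k)$ have recovery norm at most $J(\kappa)$, and hence so does $(p_k,0)$. ∎

### 4.2 Bounds on the Stealthy Metric

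**Theorem 1.** *Every design $\mathcal D$ with controller $\kappa$ satisfies $\sigma(\mathcal D)\ge\max\{J_0(\kappa),\rho\}$. If it uses the consistency monitor, then*
$$\sigma(\mathcal D)\le J_0(\kappa)+2\rho\le3J(\kappa).$$

**Proof:** Attack-free runs raise no alarm, so $\sigma(\mathcal D)\ge J_0(\kappa)$. Lemma 2(c) gives $\sigma(\mathcal D)\ge\rho$.

Suppose that an attack on $\Gamma\in\mathcal F_2$ keeps the consistency monitor silent up to time $k$. Then some attack-free run $(x'_j,u_j)$ has the same data and inputs up to time $k$. By Lemma 2(b), $\|(x_k',u_k)\|_r\le J_0(\kappa)$. As in Lemma 2(a), the state $(x_k-x_k')/2$ is hidden. Hence $\|z_k\|_r\le J_0(\kappa)+2\rho$. The last inequality follows from Lemma 2(c). ∎

## 5 Synthesis Tools: Arbitrary Attacks

Next, we prove the reverse implication by prescribing the control action after an alarm.

### 5.1 Synthesis of Resilient Controllers

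> **Algorithm 1. Completion of a Design $\mathcal D$:**
>
> 1) Take the gain $K$ of Proposition 1 and any consistent estimator.
> 2) Apply the controller of $\mathcal D$ while its monitor is silent.
> 3) From the time of the first alarm onward, apply $u_k=K\hat x_k$.

**Theorem 2.** *Let Assumption 1 hold and let $\mathcal D$ be any design. The controller $\bar\kappa$ of Algorithm 1 coincides with that of $\mathcal D$ on every attack-free run, and*
$$J(\bar\kappa)\le(3+5\gamma)\,\sigma(\mathcal D)\le30d^2\sigma(\mathcal D).$$
*Consequently, $\frac13\sigma^*\le J^*\le(3+5\gamma)\sigma^*$.*

**Proof:** The first claim holds because there are no false alarms. Write $\sigma=\sigma(\mathcal D)$ and assume that it is finite. Fix a perturbation $\omega$ and an attack on a pattern in $\mathcal F\subseteq\mathcal F_2$. Before the first alarm, $\|z_k\|_r\le\sigma$ by definition. Suppose that the first alarm occurs at time $k_0$.

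We construct a comparison sequence for Corollary 1. Let $z_k^0$ be the attack-free run of $\mathcal D$ under the same $\omega$. It raises no alarm, so $\|z_k^0\|_r\le\sigma$ for all $k$. If $k_0=0$, put $z^*=z^0$. Otherwise, let $z^1_t$ be a minimizing free trajectory starting at $z_{k_0-1}-z^0_{k_0-1}$, so that $\|z_t^1\|_r\le2\sigma$ by (2). Put
$$z_k^*=z_k^0+z^1_{k-k_0+1},\qquad k\ge k_0-1.$$
Then $z^*$ obeys the state equation with the true $v_k$, and $z^*_{k_0-1}=z_{k_0-1}$.

In both cases, $x^*_{k_0}=x_{k_0}$ and $\|z_k^*\|_r\le3\sigma$. By Lemma 2(a) and (c), the error $e_k=\hat x_k-x_k$ satisfies $\|(e_k,0)\|_r\le2\sigma$. Corollary 1 now gives
$$\|z_k\|\le\|z_k\|_r\le3(1+\gamma)\sigma+2\gamma\sigma\qquad(k\ge k_0).$$
Since $\gamma\le4\sqrt2\,d^2$ and $d\ge2$, we have $3+5\gamma\le30d^2$. Taking infima here and in Theorem 1 gives the last claim. ∎

The theorem has a set form, which applies to volumes and to distances to critical states alike. Call $\mathcal G\subset\mathbb R^d$ *controlled invariant* if, for each $(x,u)\in\mathcal G$, there is $u'$ with $(Ax+Bu,u')\in\mathcal G$.

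**Corollary 2.** *Let $\mathcal G$ be compact, convex, symmetric and controlled invariant, with nonempty interior. Suppose that $\mathcal R_\Gamma(\mathcal D)\subseteq\mathcal G$ for all $\Gamma\in\mathcal F_2$. Then Algorithm 1, with safe set $\mathcal G$, keeps $z_k$ in $30d^2\mathcal G$ under every attack on a pattern in $\mathcal F$.*

**Proof:** By invariance, the norm with unit ball $\mathcal G$ equals its own recovery norm. So $\sigma(\mathcal D)\le1$, and Theorem 2 applies. ∎

**Remark 2.** For zero initial conditions, the certificates of [13] supply such a set. For each $\Gamma$, their limiting ellipsoid is invariant for the closed loop under all admissible noises and residuals. The pairs $(x,u)$ generated by this ellipsoid, with admissible sensor noise and residual, form a compact, symmetric, convex, controlled invariant set containing $\mathcal R_\Gamma$. The convex hull of these sets over $\Gamma\in\mathcal F_2$ has the same properties. If it lacks interior, add a small multiple of any recovery ball. Thus those certificates, after inflation, hold for the completed design against attacks that are not stealthy.

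**Remark 3.** An exactly consistent estimator may need growing memory and a search over $\mathcal F$, and we make no claim about its complexity. Any estimator with $\|(e_k,0)\|_r\le\varepsilon$ can be used instead, for example that of [14] when the attacked sensors are fixed. The same proof then gives $J(\bar\kappa)\le3(1+\gamma)\sigma(\mathcal D)+\gamma\varepsilon$.

### 5.2 Controller Selection for Unknown $\Gamma$

If no nominal controller has to be preserved, the static law can be used from the start.

**Theorem 3.** *Fix a stabilizable pair $(A,B)$ and a norm $\|\cdot\|$, and let $K$ be the gain of Proposition 1. For every $C$, all sets $\mathcal X,\mathcal V,\mathcal N$ as in Assumption 1, every family $\mathcal F$ and every consistent estimator, the controller $\kappa_K:\ u_k=K\hat x_k$ satisfies*
$$\max\{J_0^*,\rho\}\le J^*\le J(\kappa_K)\le(1+\gamma)J_0^*+2\gamma\rho\le18d^2J^*.$$

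**Proof:** The first inequality follows from $J_0\le J$ and Lemma 2(c). For the third, let $z^*$ be the attack-free run of an arbitrary controller $\kappa$ under the true perturbation. Corollary 1 with $k_0=0$, together with Lemma 2(a) and (b), gives $J(\kappa_K)\le(1+\gamma)J_0(\kappa)+2\gamma\rho$. Now take the infimum over $\kappa$. The last inequality follows from the first, because $1+3\gamma\le18d^2$. ∎

**Corollary 3.**

*(a) Displaying the dependence on the family, $J^*(\mathcal F)\le18d^2\sup_{\Gamma\in\mathcal F_2}J^*(\{\Gamma\})$. In particular, $s$ attacked sensors at unknown locations cost at most $18d^2$ times as much as the worst $2s$ at known locations.*

*(b) Suppose that each of finitely many choices of protected sensors determines a family $\mathcal F$. A choice minimizing $\rho$, combined with $\kappa_K$, is within $18d^2$ of the best joint choice of protected sensors and controller.*

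*(c) With exact state measurements and no attacks, $u=Kx$ is within $6d^2$ of the best nonlinear dynamic controller, for all $\mathcal X$ and $\mathcal V$.*

**Proof:** The number $J_0^*$ does not depend on $\mathcal F$, and $\rho(\mathcal F)=\sup_{\Gamma\in\mathcal F_2}\rho(\{\Gamma\})$. So (a) and (b) follow from Theorem 3. In (c), we have $\rho=0$, $\hat x=x$ and $1+\gamma\le6d^2$. ∎

### 5.3 Tightness of the Bounds

The first example shows that the dimension must enter (1), and that the recovery norm cannot be replaced by $\|\cdot\|$.

**Proposition 2.** *For every $d\ge4$ and $\Lambda\ge1$, there is a single-input system with $\tau\le d$ and four sensors, any one of which may be attacked, such that:*

*(a) $J^*\ge\frac{d-3}{2}\,\sigma^*$, with $0<\sigma^*<\infty$;*

*(b) some design keeps every $\mathcal R_\Gamma$, $\Gamma\in\mathcal F_2$, inside the safe set, although $J^*\ge\Lambda(d-3)$.*

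**Proof:** Let $L=d-3$. The state is $(a,b,q^1,\dots,q^L)$, it starts at zero, and
$$a_{k+1}=v_k\in[-1,1],\qquad b_{k+1}=a_k,\qquad q^1_{k+1}=a_k-u_k,\qquad q^{i+1}_{k+1}=q^i_k\quad(i<L).$$
Sensor 1 reads $a$, and the other three read $b$, all without noise. Take
$$\|z\|=\max\Big\{|a|,\ |b|,\ |u|,\ \Lambda\sum_i|q^i|\Big\}.$$
Continue any $z_0$ freely with $u_t=0$ for $t\ge1$. This choice minimizes $\|z_1\|$, makes $\|z_t\|$ nonincreasing for $t\ge1$, and gives $z_t=0$ for $t>L$. It is therefore minimizing, and $\tau\le L+1$.

Let $u_k$ be the reading of sensor 1, and use the consistency monitor. If two sensors are attacked, one copy of $b$ remains honest. Silence up to time $k$ then forces $u_j=b_{j+1}=a_j$ for $j<k$, and $|u_k|\le1$. Hence $q_k=0$ and $\|z_k\|\le1$. Since $|a_k-u_k|\le2$, we also have $\|z_k\|_r\le2\Lambda$. Thus $\sigma^*\le2\Lambda$, while $\sigma^*\ge1$ because $|a_k|$ can equal 1.

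Now take any controller, and let the attacker hold the reading of sensor 1 at zero. Then $u_k$ depends only on $a_0,\dots,a_{k-1}$. For $k=1,\dots,L$, choose $a_k\in\{-1,1\}$ with $|a_k-u_k|\ge1$. This gives $\|z_{L+1}\|\ge\Lambda L$, so $J^*\ge\Lambda L$. ∎

By (3) and Theorem 2, the worst ratio $J^*/\sigma^*$ over plants with $\tau\le d^c$, for fixed $c\ge1$, therefore lies between constant multiples of $d$ and $d\log d$. For Algorithm 1 and unrestricted $\tau$, the order $d^2$ is exact.

**Proposition 3.** *For every $n\ge1$, there are a single-input system of order $n$, a family $\mathcal F$, a design with $\sigma(\mathcal D)\le3$, and a consistent estimator with the following property. Whatever matrix is used for $K$ in Algorithm 1, $J(\bar\kappa)\ge3n^2$.*

The proof is given in Appendix A.2.

## 6 Conclusion

For stabilizable LTI plants with bounded, symmetric, convex perturbation and safe sets, stealthy reachable sets determine the best achievable protection against all sensor attacks, up to a factor that depends only on the dimension. They must be computed for pairs of attack patterns and measured in the recovery norm. Any design without false alarms can be completed to attain this bound without changing its attack-free behavior. The completion uses one LQ gain that is independent of the sensors, the perturbation bounds and the attacked set.

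The factor $d^2$ is of optimal order for this architecture. It remains open whether general controllers achieve order $d$ for every plant.

## A Appendix

### A.1 The Logarithmic Bound in Proposition 1

Let $T=2d\tau\ge4$. Since $W\ge W_0/2$, (9) gives $\|z\|_r^2\le2d\,z^TWz$. For $z=(x,Kx)$, the optimality of $X$ and (8) give
$$x^TXx\le\tau\|z\|_r^2\le T\,z^TWz.$$
By (4), $x^TXx$ therefore contracts by the factor $1-1/T$ at each step of $u=Kx$. For $|a|=1$, (4) also gives $(P_1a)^TXP_1a\le1$. Hence, for $t\ge1$ and $\varphi\in\Phi$,
$$|W^{1/2}\Theta_ta|\le e^{-(t-1)/(2T)},\qquad |\Theta_t^T\varphi|\le\sqrt{2d}\,e^{-(t-1)/(2T)}.$$
With $t_0=\lfloor T^3\rfloor$, we have
$$\sum_{t\ge t_0}e^{-(t-1)/(2T)}\le4Te^{-(T^3-2)/(2T)}<1,\qquad \sum_{t<t_0}\frac1{t+1}\le4\ln T.$$
Apply the Cauchy–Schwarz inequality to the terms with $t<t_0$, using (7) and (10). This gives
$$\alpha_1\le2\sqrt{d\ln T}+1\le3\sqrt{d\ln T},\qquad \alpha_2\le\sqrt{2d}\,\big(2\sqrt{\ln T}+1\big)\le3\sqrt{2d\ln T}.$$
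So $\alpha_1\alpha_2\le9\sqrt2\,d\ln T\le13d\ln T$. ∎

### A.2 Proof of Proposition 3

*The system.* For small $\epsilon>0$, let
$$\lambda_j=1+\epsilon^j,\qquad A=\operatorname{diag}[\lambda_1,\dots,\lambda_n],\qquad B=(\epsilon,\dots,\epsilon^n)^T.$$
Let $\|\cdot\|$ be the maximum norm on $\mathbb R^{n+1}$, and define
$$\mathcal E=\Big\{\sum_{t\ge2}A^{-t}Bw_t:\ |w_t|\le1\Big\}.$$
This set is compact, convex and symmetric, and $A^{-1}\mathcal E\subseteq\mathcal E$. For a point of $\mathcal E$, put $w_1=0$. Then $x_t=\sum_{i\ge1}A^{-i}Bw_{t+i}$ and $u_t=-w_{t+1}$ form a free trajectory in the unit cube, because $\sum_{i\ge1}\lambda_j^{-i}\epsilon^j=1$. Hence $\|(x,0)\|_r\le1$ on $\mathcal E$.

There are $2n$ sensors: $y^1=x+\delta$, which may be attacked, and $y^2=x+\eta$ with $\eta\in\mathcal E$, which is protected. Hidden states lie in $\mathcal E$, so $\rho\le1$. The design consists of a stabilizing linear feedback of $y^1$ and the consistency monitor. Take $\mathcal X=\{0\}$, and let $\mathcal V$ be a Euclidean ball of positive radius, so small that the attack-free peak is at most 1. Theorem 1 gives $\sigma(\mathcal D)\le3$.

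The estimator outputs $y_k^1$ if this is the state of some explanation. Otherwise it outputs the state of an arbitrary explanation.

*The attack.* The attacker triggers the alarm at time 0 by choosing $\delta_0\ne0$. If $A+BK$ is not Schur, it sets $\delta_k=0$ afterwards. Then $\hat x=x$, and perturbations in $\mathcal V$ give $J(\bar\kappa)=\infty$. So assume that $A+BK$ is Schur, with eigenvalues $\mu_1,\dots,\mu_n$, and take $\omega=0$.

For all sufficiently large $k$ and every $e\in\mathcal E$, the point $x_k+e$ is the state of an explanation. Indeed, take $v_0=A^{1-k}e\in\mathcal V$, no further process perturbation, and $\eta_j=-A^{j-k}e$ for $1\le j\le k$. The attacker can therefore wait with $\delta_k=0$, and then impose any sequence of estimation errors in $\mathcal E$.

The transfer function from $Ke$ to $u$ is
$$S(\zeta)=\frac1{1-K(\zeta I-A)^{-1}B}=\prod_{i=1}^n\frac{\zeta-\lambda_i}{\zeta-\mu_i}=\sum_{t\ge0}s_t\zeta^{-t}\qquad(|\zeta|\ge1).$$
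On the closed unit disk, $1/S(\zeta)=1+\sum_{t\ge0}KA^{-t-1}B\,\zeta^t$. Put
$$\beta_1=\sum_{t\ge0}|s_t|,\qquad \beta_2=\max_{e\in\mathcal E}Ke=\sum_{t\ge1}|KA^{-t-1}B|.$$
Matching the signs of $Ke_k$ to those of the $s_t$ gives $J(\bar\kappa)\ge\beta_1\beta_2$. We show that $\beta_1\beta_2\le3n^2$ is impossible for small $\epsilon$. Below, $o(1)$ refers to $\epsilon\to0$ with $n$ fixed, uniformly in $K$.

*Separation of scales.* Suppose that $\beta_1\beta_2\le3n^2$. On the unit circle, $|S|\le\beta_1$. Since $1/S$ vanishes at $\mu_1$, we also have $|1/S|\le2\beta_2$ there. Hence
$$\max_{|\zeta|=1}|S|\ \big/\ \min_{|\zeta|=1}|S|\le6n^2.\tag{12}$$

Let $D=\epsilon^{-1/(2n+2)}$. For $j=0,\dots,n$, divide $(\epsilon^{j+1},\epsilon^j)$ into $n+1$ open intervals whose endpoints have ratio $D^2$. One of them contains none of the $n$ numbers $|1-\mu_i|$. Write it as $(r_j/D,\,r_jD)$.

At scale $j$, every zero or pole $w$ of $S$ is then either *near*, with $|1-w|\le r_j/D$, or *far*, with $|1-w|\ge r_jD$. Exactly $n-j$ zeros are near. For $r_j\le|\zeta-1|\le r_j\sqrt D$, the modulus $|\zeta-w|$ equals $(1+o(1))|\zeta-1|$ if $w$ is near, and $(1+o(1))|1-w|$ if $w$ is far. On this annulus, therefore,
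$$|S(\zeta)|=(1+o(1))\,c_j\big(|\zeta-1|/r_j\big)^{m_j},$$
where $c_j>0$ and $m_j$ is the number of near zeros minus the number of near poles. Both boundary circles of the annulus meet the unit circle. So (12) forces $m_j=0$ for small $\epsilon$, and exactly $n-j$ poles are near.

*Alternation of signs.* At $\zeta=1+r_j$, the numerator of $S$ has sign $(-1)^j$ and the denominator is positive. At $\zeta=1-r_j$, the numerator has sign $(-1)^n$. There the denominator has sign $(-1)^{n-j}$, because the real near poles give its only negative factors, and nonreal near poles come in conjugate pairs. Thus
$$S(1\pm r_j)=(1+o(1))(-1)^jc_j.$$

Each function $\zeta^{-t}$ is monotone with values in $[0,1]$ on $(1,\infty)$, so the total variation of $S$ there is at most $\beta_1$. Likewise, the total variation of $1/S$ on $(0,1)$ is at most $\beta_2$. Evaluating at the points $1\pm r_j$ and using the Cauchy–Schwarz inequality,
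$$\beta_1\beta_2\ge(1-o(1))\sum_{j=1}^n(c_{j-1}+c_j)\ \sum_{j=1}^n\Big(\frac1{c_{j-1}}+\frac1{c_j}\Big)\ge(4-o(1))\,n^2.$$
For small $\epsilon$, this contradicts $\beta_1\beta_2\le3n^2$. ∎
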